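\documentclass{article}

\usepackage[round]{natbib}
\usepackage{times}
\usepackage[parfill]{parskip}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ppn}{\hat{P}_n}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac{1}{n}\sum_{i=1}^n}

\title{A Short Proof of Consistency for\\Functional Generalized Empirical Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
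Functional generalized empirical likelihood (FGEL) estimates a parameter from moment restrictions with values in a Hilbert space. Its consistency theorem, due to Kremer, Zhu, Muandet and Sch\"olkopf, has been proved through a chain of stochastic lemmas on the Lagrange multiplier and the empirical covariance operator. We replace this chain by one elementary deterministic inequality: the estimator minimizes the norm of the sample moments up to the square root of a condition number. Consistency and both $n^{-1/2}$ rates follow in a few lines. In coordinates where the condition number tends to one, the same inequality gives asymptotic normality. Like the original proof, we take a non-singular covariance operator to be one with a bounded inverse. Without this assumption our argument gives the rate $(n\lambda_n)^{-1/2}$ for a regularization parameter $\lambda_n\gg n^{-1/2}$. An example with injective covariance operator shows that the exponent of this rate is optimal.
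\end{abstract}

\section{Introduction}
Many models in econometrics and causal inference specify a parameter only through the requirement that certain functions of the data have mean zero. With finitely many such restrictions, the standard estimators are the generalized method of moments (GMM) \citep{hansen} and generalized empirical likelihood (GEL) \citep{newey04}. A conditional restriction amounts to infinitely many unconditional ones. To handle these, \citet{kremer22} collect the restrictions in a random linear functional on a Hilbert space and add a quadratic penalty to the GEL objective. The result is the functional GEL (FGEL) estimator.

The main statistical guarantee for FGEL is its consistency theorem, Theorem~3.6 of \citet{kremer22}, on which the later asymptotic results of that paper rest. (All numbers refer to the updated arXiv version.) Its proof adapts that of \citet{newey04} and uses six lemmas together with two imported results on Donsker classes. The lemmas bound the largest observation, control the objective on a shrinking ball, establish a rate and eigenvalue bounds for the covariance operator at an estimated parameter, show existence and a rate for the Lagrange multiplier, and then obtain the rate of the sample moments in two passes.

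\paragraph{Our contributions}
First, we prove the consistency theorem, with both of its rates and under its own assumptions, from one deterministic lemma whose proof takes a few lines. The argument never constructs the multiplier and works on a ball of fixed radius. It needs convergence of the covariance operator only at the true parameter, where a variance computation suffices.
Second, we obtain the asymptotic normality theorem by applying the same lemma again, without first order conditions or block operator inverses.
Finally, we determine what the non-singularity assumption has to mean for these theorems to be true, and what remains true without it. The counterexample needed for this is not part of the proof of either theorem.

Section~\ref{sec:background} recalls the estimator, Section~\ref{sec:main} gives the method and the results, and Section~\ref{sec:related} describes the earlier arguments we draw on. All proofs are in Appendix~\ref{app:proofs}.

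\section{Learning with Functional Moment Restrictions}\label{sec:background}
Let $(x_i,z_i)_{i=1}^n$ be independent copies of a random variable $(X,Z)\in\mathcal X\times\mathcal Z$ with distribution $P_0$, and let $\ppn$ be their empirical distribution. Let $\HH$ be a real Hilbert space and $\Theta\subset\mathbb R^p$. We identify $\HH$ with its dual, so a moment functional is a map $\Psi:\mathcal X\times\mathcal Z\times\Theta\to\HH$. For a conditional restriction $E[\psi(X;\theta_0)|Z]=0$, one takes a space $\HH$ of functions of $z$ and $\ip{\Psi(x,z;\theta)}{h}=\psi(x;\theta)^Th(z)$. We write $\Psi_i(\theta)=\Psi(x_i,z_i;\theta)$ and
\begin{align*}
\mu(\theta)&=E[\Psi(X,Z;\theta)], & \hat\mu(\theta)&=\avg\Psi_i(\theta),\\
\Omega_0&=E[\Psi(X,Z;\theta_0)\otimes\Psi(X,Z;\theta_0)], & \widehat\Omega(\theta)&=\avg\Psi_i(\theta)\otimes\Psi_i(\theta).
\end{align*}
We abbreviate ``with probability approaching one'' by w.p.a.1, and use outer probability where measurability is in question.

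\paragraph{The FGEL estimator}
Let $\phi$ be a concave function on an open interval $V\ni0$, extended by $-\infty$ outside $V$, and let $\lambda_n\ge0$. The objective, its profile and the estimator are
\begin{align}
G(\theta,h)=\avg\phi\big(\ip{\Psi_i(\theta)}{h}\big)-\frac{\lambda_n}{2}\|h\|^2,\qquad
R(\theta)=\sup_{h\in\HH}G(\theta,h),\qquad
\hat\theta\in\argmin_{\theta\in\Theta}R(\theta).
\end{align}
A maximizer $\hat h$ of $G(\hat\theta,\cdot)$ is called a multiplier.

\paragraph{Normalization}
Suppose $\phi'(0)\neq0$ and $\phi''(0)<0$, and put $s=-\phi'(0)/\phi''(0)$ and $c=-\phi''(0)/\phi'(0)^2>0$. Then $c\,(G(\theta,sh)-\phi(0))$ is an objective of the same form, with GEL function $c\,(\phi(sv)-\phi(0))$ and regularization parameter $\lambda_n/|\phi''(0)|$. It defines the same $\hat\theta$. We therefore assume throughout that
\begin{align}
\phi(0)=0,\qquad\phi'(0)=1,\qquad\phi''(0)=-1.\label{eq:normal}
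\end{align}

\section{Asymptotics by Comparison}\label{sec:main}
\subsection{Our Method}
The functional $\Psi$ will be continuous on a compact set, so that $\|\Psi\|\le B$ for a constant $B>0$. By \eqref{eq:normal}, for each $\eta\in(0,1)$ there is a $\delta>0$ such that $|\phi(v)-v+v^2/2|\le\eta v^2/2$ for $|v|\le\delta$. Averaging over the sample gives
\begin{align}
\Big|G(\theta,h)-\ip{\hat\mu(\theta)}{h}+\tfrac12Q_\theta(h)\Big|\le\tfrac{\eta}{2}\,Q_\theta(h)
\qquad\text{for all }\theta\in\Theta\text{ and }\|h\|\le\delta/B,\label{eq:sandwich}
\end{align}
where $Q_\theta(h)=\ip{h}{\widehat\Omega(\theta)h}+\lambda_n\|h\|^2$. Thus $G(\theta,\cdot)$ is a concave function whose slope at the origin is the sample moment $\hat\mu(\theta)$. The estimator minimizes the supremum of this function, whereas we want to bound its slope. The following lemma passes from one to the other.

\begin{lemma}[Comparison]\label{lem:comparison}
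Let $f,g:\HH\to[-\infty,\infty)$, with $g$ concave and $g(0)=0$. Let $a,b\in\HH$, $0<\kappa\le L$ and $r>2\|b\|/\kappa$, and suppose that
\begin{align*}
f(h)\ge\ip{a}{h}-\frac L2\|h\|^2\qquad\text{and}\qquad g(h)\le\ip{b}{h}-\frac\kappa2\|h\|^2\qquad\text{for }\|h\|\le r.
\end{align*}
Then $g(h)<0$ for $\|h\|\ge r$. If moreover $\sup f\le\sup g$, then $\|a\|\le\sqrt{L/\kappa}\,\|b\|$.
\end{lemma}

For $f=G(\hat\theta,\cdot)$ and $g=G(\theta_0,\cdot)$, the condition $\sup f\le\sup g$ holds by the definition of $\hat\theta$, and the conclusion is
\begin{align}
\|\hat\mu(\hat\theta)\|\le\sqrt{L/\kappa}\;\|\hat\mu(\theta_0)\|.\label{eq:key}
\end{align}
Crude values of $L$ and $\kappa$ are enough for consistency. After whitening by $\Omega_0$, their ratio can be taken arbitrarily close to one, which gives the limiting distribution.

\subsection{Asymptotic Properties}
We keep the lettering of the assumptions in \citet{kremer22}. As in their proofs, \emph{non-singular} means that the spectrum is bounded away from zero, that is,
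\begin{align*}
\omega:=\inf_{\|h\|=1}\ip{h}{\Omega_0h}>0 .
\end{align*}

\begin{theorem}[Consistency]\label{th:consistency}
Suppose that
a)~$\theta_0$ is the only zero of $\mu$ in $\Theta$;
b)~the sets $\Theta$, $\mathcal X$ and $\mathcal Z$ are compact;
c)~$\Psi$ is continuous;
d)~$\sup_\theta\|\Psi(X,Z;\theta)\|$ has a finite moment of some order $\nu>2$;
e)~$\Omega_0$ is non-singular;
f)~$\lambda_n=O_p(n^{-\xi})$ for some $\xi\in(0,1/2)$;
g)~$\phi$ is $C^2$ near zero, with $\phi'(0)\ne0$ and $\phi''(0)<0$;
h)~the functions $\ip{\Psi(\cdot\,;\theta)}{h}$, for $\theta\in\Theta$ and $\|h\|\le1$, form a $P_0$-Donsker class.
\begin{enumerate}
\item Then $\hat\theta\pto\theta_0$ and $\|\mu(\hat\theta)\|=O_p(n^{-1/2})$.
\item Suppose also that
i)~$\theta_0$ is an interior point of $\Theta$;
j)~$\Psi$ is $C^1$ in $\theta$ on a neighborhood $\bar\Theta$ of $\theta_0$, with $E[\sup_{\theta\in\bar\Theta}\|\nabla_\theta\Psi(X,Z;\theta)\|^2]<\infty$;
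k)~the matrix $J^\ast J$ is non-singular, where $J=E[\nabla_\theta\Psi(X,Z;\theta_0)]:\mathbb R^p\to\HH$.
Then $\|\hat\theta-\theta_0\|=O_p(n^{-1/2})$.
\item If e) is replaced by $\sqrt n\,\lambda_n\pto\infty$, then parts 1 and 2 hold with $(n\lambda_n)^{-1/2}$ in place of $n^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts 1 and 2 are Theorem~3.6 of \citet{kremer22}. That statement displays the weaker bound $\|\hat\theta-\theta_0\|^2=O_p(n^{-1/2})$, while its proof concludes with the bound in part~2. Part~3 is additional and comes from the same proof. Assumption d) follows from b) and c). The argument extends to unbounded $\Psi$, as explained in Appendix~\ref{app:unbounded}.
\end{remark}

The next result is Theorem~3.7 of \citet{kremer22}. As in their proof, the multiplier is centered at zero and refers to the normalized GEL function. Their normalization differs from ours by the sign of $h$, which does not affect the limit.

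\begin{theorem}[Asymptotic normality]\label{th:normality}
Under Assumptions a)--k), a multiplier $\hat h$ exists w.p.a.1, and
\begin{align*}
\sqrt n(\hat\theta-\theta_0)\dto N(0,\Sigma_\theta),\qquad\sqrt n\,\hat h\dto N(0,\Sigma_h),
\end{align*}
with $\Sigma_\theta=(J^\ast\Omega_0^{-1}J)^{-1}$ and $\Sigma_h=\Omega_0^{-1}-\Omega_0^{-1}J\Sigma_\theta J^\ast\Omega_0^{-1}$.
\end{theorem}

\subsection{From Finite to Infinite Dimensions}\label{sec:infinite}
Assumption e) is restrictive. For orthonormal vectors $e_1,\dots,e_d$, Bessel's inequality gives
\begin{align}
d\,\omega\le\sum_{j=1}^dE\big[\ip{\Psi(X,Z;\theta_0)}{e_j}^2\big]\le B^2,\label{eq:dimension}
\end{align}
so e) forces $\HH$ to be finite dimensional. For an infinite dimensional space, such as the reproducing kernel Hilbert space of a Gaussian kernel on an interval, the relevant statement is part~3 of Theorem~\ref{th:consistency}. One might hope to keep the $n^{-1/2}$ rates by reading ``non-singular'' as ``injective''. With that reading both theorems are false.

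\begin{proposition}[Sharpness]\label{prop:sharp}
Let $0<\beta<\xi<1/2$ and $\lambda_n=n^{-\xi}$. There are a model with $p=1$ and a GEL function which satisfy a)--d) and f)--k), and for which $\Omega_0$ is injective, such that w.p.a.1
\begin{align*}
\|\mu(\hat\theta)\|=|\hat\theta-\theta_0|\ge n^{-(1-\beta)/2}.
\end{align*}
\end{proposition}

For this choice of $\lambda_n$, part~3 gives the rate $n^{-(1-\xi)/2}$, so its exponent cannot be improved under the stated assumptions. The GEL function in the example is $C^2$, as g) requires, but not $C^3$. The example therefore does not exclude $n^{-1/2}$ rates under further smoothness conditions.

\section{Related Work}\label{sec:related}
The closest earlier argument is that of \citet{newey04} for finitely many restrictions and no penalty. We take from it the two ideas of comparing $R(\hat\theta)$ with $R(\theta_0)$ and of bounding $R(\hat\theta)$ from below by a test vector parallel to the sample moment. \citet{guggenberger05} use a variant with a test vector of length $n^{-1/2}$, which avoids the second pass. These are the shortest earlier proofs that we know of. Both go through three stochastic lemmas: feasibility of a shrinking ball, existence and a rate for the multiplier, and a rate for the sample moments. They then linearize the first order conditions to obtain the limiting distribution. \citet{kremer22} extend this scheme to FGEL, and \citet{kremer23} use it for the kernel method of moments. The latter paper also supplies the step from the moment rate to the parameter rate. The simplification in our proof is to state the comparison as a deterministic inequality with an explicit constant. It then replaces the stochastic lemmas, treats $\omega>0$ and $\omega=0$ at once, and can be reused for the limiting distribution.

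The other devices we use are classical. Controlling a concave function outside a ball by its values on the sphere is the argument of Lemma~2 in \citet{hjort93}. Deriving normality by comparison with the minimizer of a linearized norm, followed by Pythagoras' theorem, is due to \citet{pakes89}. \citet{parente11} have shown that asymptotic normality of GEL does not require differentiable moment functions. Inequality \eqref{eq:key} has the form of C\'ea's lemma in numerical analysis.

In infinite dimensions, \citet{bennett23} prove efficiency of the kernel variational method of moments, a two-step relative of FGEL, under a different set of assumptions. These include a lower bound on the regularization parameter like the one in part~3 of Theorem~\ref{th:consistency}. Other regularized GEL estimators are studied by \citet{chausse11} and \citet{carrasco17}.

\section{Conclusion}
Consistency, the convergence rates and asymptotic normality of FGEL all follow from one comparison between two concave functions. The comparison also shows that, when $\Omega_0$ has no bounded inverse, the penalty takes the place of its smallest eigenvalue. We have not treated the $n^{-1/2}$ rate and efficiency for conditional restrictions, which \citet{kremer22} quote from \citet{kremer23}. Section~\ref{sec:infinite} shows that for infinite dimensional instrument spaces these cannot be obtained by checking Assumptions a)--k).

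\appendix
\section{Additional Information}
\subsection{Unbounded Moment Functionals}\label{app:unbounded}
Parts 1 and 2 of Theorem~\ref{th:consistency} remain true if b)--d) are weakened to the following: $\Theta$ is compact, $\Psi$ is continuous in $\theta$, and $Y_i=\sup_\theta\|\Psi_i(\theta)\|$ has a finite second moment. Indeed, \eqref{eq:sandwich} holds with $\max_iY_i$ in place of $B$, and $\max_iY_i=o_p(\sqrt n)$ because
\begin{align*}
nP(Y_1>\epsilon\sqrt n)\le\epsilon^{-2}E\big[Y_1^2\,1\{Y_1>\epsilon\sqrt n\}\big]\to0\qquad\text{for every }\epsilon>0 .
\end{align*}
In Section~\ref{app:consistency}, take $r=\delta/\max_iY_i$ and $L=2(\avg Y_i^2+\lambda_n)$. Then $L=O_p(1)$ and $\sqrt n\,r\pto\infty$. Since $\omega>0$, the lower bound on $Q_{\theta_0}$ only needs $\widehat\Omega(\theta_0)\pto\Omega_0$, which is the law of large numbers. The rest of the proof is unchanged.

\section{Proofs}\label{app:proofs}
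\subsection{Preliminaries}
\paragraph{Proof of Lemma~\ref{lem:comparison}}
\begin{proof}
On the sphere $\|h\|=r$ we have $g(h)\le r(\|b\|-\kappa r/2)<0$. For $\|h\|>r$, concavity and $g(0)=0$ give $g(h)\le(\|h\|/r)\,g(rh/\|h\|)<0$. Inside the ball, completing the square gives $g(h)\le\|b\|^2/(2\kappa)$. Hence $\sup g\le\|b\|^2/(2\kappa)$.

Now let $\sup f\le\sup g$ and $a\ne0$. Evaluating $f$ at $ta/\|a\|$ and dividing by $t$ yields
\begin{align*}
\|a\|\le\frac{Lt}{2}+\frac{\|b\|^2}{2\kappa t}\qquad\text{for }0<t\le r.
\end{align*}
Take $t=\|b\|/\sqrt{\kappa L}\le\|b\|/\kappa<r$, or let $t\downarrow0$ if $b=0$.
\end{proof}

\subsection{Asymptotic Properties}
\subsubsection{Proof of Theorem~\ref{th:consistency} (Consistency)}\label{app:consistency}
\begin{proof}
Let $\tau_n=\omega+\lambda_n$. In all three parts $\sqrt n\,\tau_n\pto\infty$, and it suffices to prove the conclusions with the rate $(n\tau_n)^{-1/2}$.

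Put $\Delta_n=\sup_\theta\|\hat\mu(\theta)-\mu(\theta)\|$. Then $\sqrt n\Delta_n$ is the supremum norm of the empirical process in h), so $\Delta_n=O_p(n^{-1/2})$. The operator $\widehat\Omega(\theta_0)$ is an average of $n$ independent operators with mean $\Omega_0$ and Hilbert--Schmidt norm at most $B^2$. Thus $E\|\widehat\Omega(\theta_0)-\Omega_0\|_{\mathrm{HS}}^2\le B^4/n$, and $\|\widehat\Omega(\theta_0)-\Omega_0\|=o_p(\tau_n)$. So w.p.a.1, for all $h$,
\begin{align*}
Q_{\theta_0}(h)\ge\tfrac12\tau_n\|h\|^2,\qquad\text{while always}\qquad Q_{\hat\theta}(h)\le(B^2+\lambda_n)\|h\|^2 .
\end{align*}
By \eqref{eq:sandwich} with $\eta=1/2$, the functions $f=G(\hat\theta,\cdot)$ and $g=G(\theta_0,\cdot)$ then satisfy the two inequalities of Lemma~\ref{lem:comparison} with
\begin{align*}
a=\hat\mu(\hat\theta),\qquad b=\hat\mu(\theta_0),\qquad L=2(B^2+\lambda_n),\qquad\kappa=\tau_n/4\le L,\qquad r=\delta/B .
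\end{align*}
The condition $r>2\|b\|/\kappa$ holds w.p.a.1 because $\|b\|\le\Delta_n=o_p(\tau_n)$. The lemma gives \eqref{eq:key}. As $L=O_p(1)$ by f), we obtain w.p.a.1
\begin{align*}
\|\mu(\hat\theta)\|\le\Delta_n+\|\hat\mu(\hat\theta)\|\le2\sqrt{L/\kappa}\;\Delta_n=O_p\big((n\tau_n)^{-1/2}\big)=o_p(1).
\end{align*}
The function $\mu$ is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$. So $\|\mu\|$ is bounded away from zero outside any neighborhood of $\theta_0$, and $\hat\theta\pto\theta_0$.

Under i) and j), dominated convergence gives $\mu(\theta)=J(\theta-\theta_0)+o(\|\theta-\theta_0\|)$. By k) there is then a constant $C$ with $\|\theta-\theta_0\|\le C\|\mu(\theta)\|$ near $\theta_0$. Hence $\|\hat\theta-\theta_0\|=O_p((n\tau_n)^{-1/2})$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:normality} (Asymptotic Normality)}
\begin{proof}
By \eqref{eq:dimension}, $\HH$ is finite dimensional. Let $W=\Omega_0^{-1/2}$ and define
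\begin{align*}
F(\theta,u)=G(\theta,Wu),\qquad b(\theta)=W\hat\mu(\theta),\qquad\zeta=b(\theta_0),\qquad A=WJ .
\end{align*}
The central limit theorem gives $\sqrt n\,\zeta\dto N(0,I)$. Let $\Pi=I-A(A^\ast A)^{-1}A^\ast$ be the orthogonal projection onto the complement of the range of $A$. We compare $\hat\theta$ with $\tilde\theta=\theta_0-(A^\ast A)^{-1}A^\ast\zeta$, which lies in $\Theta$ w.p.a.1 by i). Let $\theta_n$ denote either $\hat\theta$ or $\tilde\theta$. In both cases $\theta_n-\theta_0=O_p(n^{-1/2})$.

\emph{Expansions.} Let $w_\epsilon=\sup_{\|\theta-\theta_0\|\le\epsilon}\|\nabla_\theta\Psi(\cdot\,;\theta)-\nabla_\theta\Psi(\cdot\,;\theta_0)\|$. For small $\epsilon$ and $\|\theta-\theta_0\|\le\epsilon$, the mean value inequality gives
\begin{align*}
\|\hat\mu(\theta)-\hat\mu(\theta_0)-J(\theta-\theta_0)\|\le\big(\|\nabla_\theta\hat\mu(\theta_0)-J\|+E_{\ppn}[w_\epsilon]\big)\,\|\theta-\theta_0\| .
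\end{align*}
The bracket converges in probability to $E[w_\epsilon]$, which tends to zero with $\epsilon$ by j). Since $\zeta+A(\tilde\theta-\theta_0)=\Pi\zeta$, it follows that
\begin{align}
b(\theta_n)=\Pi\zeta+A(\theta_n-\tilde\theta)+o_p(n^{-1/2})=O_p(n^{-1/2}).\label{eq:linear}
\end{align}
Uniform continuity of $\Psi$, the law of large numbers and f) give $W(\widehat\Omega(\theta_n)+\lambda_nI)W\pto I$. Fix $\eta\in(0,1/2)$. By \eqref{eq:sandwich} with $\eta/2$ in place of $\eta$, there is a constant $r>0$ such that w.p.a.1
\begin{align}
\Big|F(\theta_n,u)-\ip{b(\theta_n)}{u}+\tfrac12\|u\|^2\Big|\le\tfrac\eta2\|u\|^2\qquad\text{for }\|u\|\le r.\label{eq:white}
\end{align}

\emph{The parameter.} Apply Lemma~\ref{lem:comparison} to $f=F(\hat\theta,\cdot)$ and $g=F(\tilde\theta,\cdot)$ with $L=1+\eta$ and $\kappa=1-\eta$. It gives $\|b(\hat\theta)\|^2\le\frac{1+\eta}{1-\eta}\|b(\tilde\theta)\|^2$ w.p.a.1. As $\eta$ is arbitrary, $\|b(\hat\theta)\|^2\le\|b(\tilde\theta)\|^2+o_p(n^{-1})$. On the other hand, \eqref{eq:linear} and Pythagoras' theorem give
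\begin{align*}
\|b(\hat\theta)\|^2=\|b(\tilde\theta)\|^2+\|A(\hat\theta-\tilde\theta)\|^2+o_p(n^{-1}).
\end{align*}
Since $A$ is injective, $\hat\theta=\tilde\theta+o_p(n^{-1/2})$. Thus $\sqrt n(\hat\theta-\theta_0)$ has a centered normal limit with covariance $(A^\ast A)^{-1}=\Sigma_\theta$.

\emph{The multiplier.} Write $\hat b=b(\hat\theta)$. By the first conclusion of Lemma~\ref{lem:comparison}, w.p.a.1 the function $F(\hat\theta,\cdot)$ is negative outside the ball $\|u\|\le r$. It is continuous on this ball and zero at the origin, so maximizers exist and lie in the ball. Let $\hat u=W^{-1}\hat h$ be one of them. From $F(\hat\theta,\hat u)\ge F(\hat\theta,\hat b)$ and \eqref{eq:white} we get w.p.a.1
\begin{align*}
\|\hat u-\hat b\|^2\le\eta\big(\|\hat u\|^2+\|\hat b\|^2\big)\le2\eta\|\hat u-\hat b\|^2+3\eta\|\hat b\|^2 .
\end{align*}
As $\eta$ is arbitrary, $\hat u=\hat b+o_p(n^{-1/2})=\Pi\zeta+o_p(n^{-1/2})$. Thus $\sqrt n\,\hat h$ has a centered normal limit with covariance $W\Pi W=\Sigma_h$.
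\end{proof}

\subsection{Additional Proofs}
The counterexample uses two standard facts. The first is the central limit theorem in a separable Hilbert space: for i.i.d.\ centered $U_i$ with $E\|U_1\|^2<\infty$, the sum $n^{-1/2}\sum_{i\le n}U_i$ converges in distribution to a Gaussian element. The second follows from the Efron--Stein inequality: if a function of $n$ independent variables changes by at most $c$ when one of them is changed, then its variance is at most $nc^2/2$.

\paragraph{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
Choose $\alpha\in(0,1)$ so small that
\begin{align*}
\gamma:=\frac{1+\alpha}{2}\Big(1-\xi\,\frac{1-\alpha}{1+3\alpha}\Big)<\frac{1-\beta}{2}.
\end{align*}
Define $\phi$ by $\phi(0)=0$ and $\phi'(v)=1-v+|v|^{1+\alpha}$ on $V=(-v_0,v_0)$, where $v_0<1$ is small enough that $\phi''<0$ on $V$. Then g) and \eqref{eq:normal} hold, and on $V$ we have $\phi'(v)>0$ and $|\phi'(v)-1|\le2|v|$.

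\emph{The model.} Let $X$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $j\ge1$ put $a_j=j^{-\alpha}$. Let $Z$ be independent of $X$, with $P(Z=a_j)=p_j$ proportional to $j^{-1-\alpha}$ and $\sum_jp_j=1$. Let $\mathcal Z=\{0,a_1,a_2,\dots\}$, $\Theta=[0,1]$, and $\HH=\ell^2$ with orthonormal basis $e_0,e_1,\dots$. Define
\begin{align*}
\Psi(x,a_j;\theta)=(x^2-\theta)e_0+xa_je_j,\qquad\Psi(x,0;\theta)=(x^2-\theta)e_0 .
\end{align*}
This has the form $\psi(x;\theta)^Th(z)$, with $\psi=(x^2-\theta,x)$, $h(a_j)=(h_0,a_jh_j)$ and $h(0)=(h_0,0)$. The map $\Psi$ is continuous because $a_j\to0$. We have $\mu(\theta)=(\frac12-\theta)e_0$, so $\theta_0=\frac12$ and $J^\ast J=1$. The operator $\Omega_0$ is diagonal with entries $\frac14$ and $p_ja_j^2/2$, so it is injective. The empirical process in h) is $(\theta,h)\mapsto\ip{\sqrt n\,\hat\mu(\theta_0)}{h}$, so h) follows from the central limit theorem. The remaining assumptions are immediate.

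\emph{The estimator is a weighted mean.} On the subspace $\{h_0=0\}$ the objective does not depend on $\theta$. Since $\phi(v)\le v$, it is at most $\ip{\hat\mu(\theta_0)}{h}-\lambda_n\|h\|^2/2$ there. It is therefore negative for $\|h\|>\rho:=2\|\hat\mu(\theta_0)\|/\lambda_n=O_p(n^{\xi-1/2})$. We have $\rho<v_0$ w.p.a.1, and then the objective is continuous on the ball of radius $\rho$ in this subspace. All but finitely many coordinates of $h$ enter only through the penalty. So the objective has a maximizer $h^\ast$ on the subspace, and $\|h^\ast\|\le\rho$.

Let $v_i=\ip{\Psi_i(\theta_0)}{h^\ast}$ and $\pi_i=\phi'(v_i)>0$. The gradient of $G(\theta,\cdot)$ at $h^\ast$ is $\avg\pi_i(x_i^2-\theta)\,e_0$. By concavity, equality holds in $R(\theta)\ge G(\theta_0,h^\ast)$ exactly when this gradient vanishes. Hence $\hat\theta=\sum_i\pi_ix_i^2/\sum_i\pi_i$.

Put $M=\avg|v_i|^{1+\alpha}$ and $D=\avg(\pi_i-1)$. Then $|D|\le2\rho=o_p(1)$ and $D=M-\ip{\hat\mu(\theta_0)}{h^\ast}=M+O_p(n^{\xi-1})$. Since $\pi_i=1$ whenever $x_i=0$,
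\begin{align}
\hat\theta-\theta_0=\frac{\avg(x_i^2-\frac12)+D/2}{1+D}=\frac{M/2+O_p(n^{-1/2})}{1+o_p(1)} .\label{eq:bias}
\end{align}

\emph{A lower bound on $M$.} Let $S_j=\frac1n\sum_{i:z_i=a_j}x_i$ and $q_j=\frac1n\sum_{i:z_i=a_j}x_i^2$. Let $N$ be the largest $j$ with $a_j^2p_j\ge4\lambda_n$, so that $N\asymp n^{\xi/(1+3\alpha)}$. Because $E\sum_j(q_j-p_j/2)^2\le1/n=o(\lambda_n^2)$, w.p.a.1 we have $a_j^2q_j\ge\lambda_n$ for all $j\le N$. Stationarity of $h^\ast$ in coordinate $j$ reads $\frac1n\sum_{i:z_i=a_j}\pi_ix_i=\lambda_nh_j^\ast/a_j$. Together with $|\pi_i-1|\le2|v_i|$, this gives
\begin{align*}
|S_j|\le\big(\lambda_n/a_j^2+2q_j\big)\,a_j|h_j^\ast|\le3q_ja_j|h_j^\ast|\qquad\text{for }j\le N .
\end{align*}
Summing, $T:=\sum_{j\le N}|S_j|\le\frac3n\sum_i|v_i|$. Jensen's inequality then gives $M\ge(T/3)^{1+\alpha}$.

Let $\sigma_j^2=E[S_j^2]=p_j/(2n)$. For $j\le N$ we have $np_j\ge4n\lambda_n\ge4$, so $E[S_j^4]\le\sigma_j^2/n^2+3\sigma_j^4\le4\sigma_j^4$. H\"older's inequality gives $E|S_j|\ge\sigma_j^3/E[S_j^4]^{1/2}\ge\sigma_j/2$, and hence
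\begin{align*}
E[T]\ge N\sigma_N/2\asymp n^{-1/2}N^{(1-\alpha)/2}.
\end{align*}
Changing one observation changes $T$ by at most $2/n$, so $\operatorname{Var}(T)\le2/n=o(E[T]^2)$. By Chebyshev's inequality, $T\ge E[T]/2$ w.p.a.1. Therefore $M\ge c\,n^{-\gamma}$ w.p.a.1 for some constant $c>0$. As $\gamma<(1-\beta)/2<1/2$, the claim follows from \eqref{eq:bias}.
\end{proof}

\end{document}
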